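\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A Lower Bound for Deterministic On-Line PRAM Simulation\\ with Arbitrary Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of simulating shared memory on a cluster whose data stays on
its machines between rounds, as in the BSP model or in MapReduce with resident
storage. With enough parallel slack, random hashing achieves constant overhead.
The classical lower bounds for deterministic simulations assume that values are
stored as verbatim copies. We prove a lower bound with no assumption on how data
is encoded or moved. Consider a deterministic on-line simulation of a
$P$-processor PRAM with $N\ge P^{1+\epsilon}$ addresses on $n$ machines, where
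$\log^2N\le n\le P$ and words have polylogarithmic size. If the busiest machine
makes an amortized $\alpha P/n$ memory probes per read step and $\beta P/n$ per
write step, with $\alpha,\beta\ge1$, then
$\alpha\beta\log(2\alpha)=\Omega(\log N)$. Hence the overhead is
$\Omega(\sqrt{\log N/\log\log N})$, even if communication and computation are
free. In this probe model the trade-off is tight for constant $\alpha$ when
$P\ge n^2$. If reads are non-adaptive and $n$ exceeds a suitable power of
$\log N$, we prove that the overhead is $\Omega(\log N/\log\log N)$, again for
arbitrary encodings.
\end{abstract}

\section{Introduction}

The MapReduce framework~\cite{DG} and the Bulk-Synchronous Parallel (BSP)
model~\cite{Val} let a programmer treat a cluster as a single parallel computer.
A basic test of such a model is how well it runs algorithms written for a shared
memory. Goodrich, Sitchinava, and Zhang~\cite{GSZ} showed how to simulate any
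CRCW PRAM in MapReduce. They also gave a multi-search algorithm, in reply to the
objection of DeWitt and Stonebraker~\cite{DS} that MapReduce cannot use an index.

Both algorithms pass the whole memory, or the whole search structure, through
the shuffle in every round. This is efficient when the number of requests is
comparable to the amount of data. An index is most useful, however, when the
data is much larger than a batch of requests. The data must then stay on the
machines, and the requests must go to it. We ask whether a deterministic
algorithm can serve every batch with work proportional to the size of the batch,
shared evenly among the machines. We show that, for a polynomially larger memory
and at least polylogarithmically many machines, no on-line algorithm can.

\subsection{Shared Memory on a Cluster}

Consider a PRAM with $P$ processors and $N$ addresses, simulated on $n\le P$
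machines. Each step reads or writes a batch of up to $P$ addresses. The
simulation is \emph{on-line}: it knows nothing about the program, and it must
finish each batch before seeing the next. The difficulty is that all the
requested values may reside on a few machines.

Random hashing avoids this with high probability~\cite{MV,KU}. For
$P\ge n\log n$ it gives a simulation with $O(P/n)$ time per step, which is one
of Valiant's main arguments for BSP as a general-purpose model~\cite{Val}. Even
for $P=n$, a randomized simulation needs only $O(\log\log\log n\,\log^*n)$ time
per step~\cite{CMS}.

The known deterministic simulations are slower. Upfal and Wigderson~\cite{UW}
keep $\Theta(\log N)$ time-stamped copies of each value and access a majority of
them. Alt {\it et al.}~\cite{AHMP} refine this scheme to $O(\log n)$ time per
step for $P=n$ and $N=n^{O(1)}$.

\subsection{Evaluating a Simulation}

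Let $M=P/n$ be one machine's fair share of a batch. We use the following
measures.
\begin{itemize}
\item The \emph{cost} of a batch is the largest number of memory probes that any
one machine makes while the batch is served.
\item A simulation has \emph{read overhead} $\alpha$ and \emph{write overhead}
$\beta$ if read and write batches have amortized costs at most $\alpha M$ and
$\beta M$, respectively. Its \emph{overhead} is the larger of the two.
\end{itemize}
We charge nothing for communication or computation. A lower bound on cost is
therefore a lower bound on the total internal running time, in the sense
of~\cite{GSZ}, whatever the network, the buffer size, and the number of rounds.
It is not a bound on communication alone.

\subsection{Replicated and Coded Simulations}

Upfal and Wigderson~\cite{UW} prove that deterministic simulations based on
copies have overhead $\Omega(\log n/\log\log n)$ for suitable polynomial $N$.
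Their adversary first writes the whole memory. If this was cheap, then most
addresses have few up-to-date copies. Many addresses then have all their copies
on the same small set of machines, and the adversary reads those addresses. The
later lower bounds for complete and bounded-degree
networks~\cite{AHMP,KU,HB,PP} also count copies.

This argument fails if a cell may hold a function of several values. A code can
offer many disjoint ways to recover each value without storing many copies, as
in the batch codes of Ishai {\it et al.}~\cite{IKOS}. Indeed, we show in
Appendix~\ref{sec:static} that for $P\ge n^2\log^2N$ a read-only memory can be
stored and read with overhead $(\log N)^{o(1)}$, which is below the bound for
copies. A simulation could also buffer its writes, encode them in bulk, and
relocate data according to what it has seen.

Restrictions of this kind can matter. For oblivious RAM, the bound proved for
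indivisible records survives without that assumption~\cite{LN}. For
external-memory integer sorting, coding beats the corresponding bound in some
parameter ranges~\cite{LLL}. To our knowledge, no superconstant lower bound was
known for unrestricted deterministic PRAM simulation on a complete network.

\subsection{Our Contributions}

Our lower bounds concern deterministic on-line simulations with
$N\ge P^{1+\epsilon}$, $\log^2N\le n\le P$, and words of $w=\log^{O(1)}N$ bits.
Our main result (Theorem~\ref{thm:main}) is that every such simulation satisfies
\[
\alpha\beta\log(2\alpha)=\Omega(\log N).
\]
Its overhead is therefore $\Omega(\sqrt{\log N/\log\log N})$. The simulation may
use any encoding, choose its probes adaptively, decode a whole batch jointly,
reorganize memory during reads, and amortize its cost. Thus the randomness in
Valiant's constant-overhead simulation cannot be removed.

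The trade-off is tight at one end. For $P\ge n^2$, and counting only probes, we
give a simulation with $\alpha=O(1)$ and $\beta=O(\log N)$
(Theorem~\ref{thm:upper}). So in this range the best write overhead compatible
with constant read overhead is $\Theta(\log N)$.

We also consider \emph{non-adaptive} reads, whose probes depend only on the
requested addresses and the step number, as in the majority schemes. For
$n\ge w^4$ we show that they force overhead $\Omega(\log N/\log\log N)$
(Theorem~\ref{thm:nonadaptive}). This extends the bound of Upfal and Wigderson
to arbitrary encodings in the non-adaptive case. For adaptive reads we do not
reach their bound, and the optimal overhead remains open.

The proof has two parts. The first converts balanced reading of batches into a
statement about single addresses. Given a small set of cells and a sparse random
sample of memory, almost every address can be recovered from each of many
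disjoint sets of $O(\alpha)$ cells. The second part finds a time scale at which
writing an address must alter a constant fraction of these sets, and at which
different writes can rarely share that work.

We borrow several ideas. Sampling memory cells is a standard tool for codes and
data structures~\cite{KT,PTW}. We combine it with the extraction of a core and a
spread remainder from work on sunflowers and thresholds~\cite{ALWZ,FKNP}. Related
combinations appear in lower bounds for relaxed locally decodable
codes~\cite{GL,GGS}. Geometric time scales come from the chronogram
method~\cite{FS}. The tension between buffering an update and making it visible
to a fast query underlies lower bounds for external-memory
dictionaries~\cite{VZ,IP}.

\paragraph{Roadmap.}
Section~\ref{sec:model} defines the model and deals with amortization.
Section~\ref{sec:witness} constructs the disjoint recovery sets.
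Section~\ref{sec:lower} proves the two lower bounds, and
Section~\ref{sec:upper} gives the simulation with constant read overhead.

\section{Generic On-Line Simulations}\label{sec:model}

We use a parallel version of the cell-probe model~\cite{Yao}. There are $n$
machines, each with $2^w$ \emph{cells} of $w$ bits. A \emph{state} specifies the
contents of all cells. The simulated memory has \emph{addresses}
$[N]=\{1,\ldots,N\}$, all initially zero. For the lower bounds, each address
holds a single bit. A \emph{read batch} is a set of at most $P$ addresses, and a
\emph{write batch} is such a set with a new value for each member.

A \emph{simulator} consists of an initial state and a deterministic procedure
that serves a batch by a finite sequence of probes. A probe reads one cell and
may overwrite it. Every decision of the procedure, including its answers, is an
arbitrary function of the batch and of the contents seen so far while serving
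that batch. Only the cells persist between batches. A read batch must return the
current value of each of its addresses.

The cost of a batch is the maximum number of probes to one machine, and the cost
of a sequence is the sum of the costs of its batches. A simulator has
\emph{overheads} $(\alpha,\beta)$, where $\alpha,\beta\ge1$, if there is a
number $c_0$ such that every sequence of $a$ read batches and $b$ write batches,
started from the initial state, costs at most $(\alpha a+\beta b)M+c_0$. The
number $c_0$ may depend on the simulator and on all parameters, but not on the
sequence.

Throughout, logarithms are base 2, $\epsilon>0$ and $c>1$ are constants, $N$ is
sufficiently large, and
\begin{equation}\label{eq:standing}
N\ge P^{1+\epsilon},\qquad P\ge n\ge\log^2N,\qquad 2\log N\le w\le\log^cN .
\end{equation}
Hidden constants may depend on $\epsilon$ and $c$. We write $K=N/P$, so that
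$\log K=\Theta(\log N)$.

\begin{lemma}\label{lem:cluster}
A deterministic on-line PRAM simulation on $n$ word-RAM machines that
communicate in rounds yields a simulator. Its cost is at most a constant times
the sum, over all rounds, of the largest local running time in the round.
\end{lemma}
\begin{proof}
Give the requests of a batch to the PRAM processors in order of address, and run
the machines until the batch is served. Their registers are loaded from cells at
the start and saved at the end. Each instruction probes $O(1)$ cells of the
machine that executes it.
\end{proof}

Amortization allows some reads to be expensive, whereas our argument needs
states in which all reads are cheap. Call a state \emph{calm} if every read batch
served from it costs at most $2\alpha M$. We reach such states as follows.

Define the \emph{excess} of a sequence with $a$ reads and $b$ writes as its cost
minus $(\alpha a+\beta b)M$. The excess is bounded above. Choose a sequence whose
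excess is within 1 of the supremum, and let $\sigma_0$ be the resulting state.
Then every continuation from $\sigma_0$ with $a$ reads and $b$ writes has
\begin{equation}\label{eq:cont}
\text{cost}\ \le\ (\alpha a+\beta b)M+1 .
\end{equation}
A \emph{stage} consists of one write batch followed by this loop: while the state
is not calm, serve the lexicographically first read batch that costs more than
$2\alpha M$. A sequence of stages is determined by its write batches.

\begin{lemma}\label{lem:stages}
In any sequence of $T\ge1$ stages starting from $\sigma_0$, every stage ends in
a calm state, and the total number of probes is at most $4\beta TP$.
\end{lemma}
\begin{proof}
If $a$ reads have been served, then \eqref{eq:cont} gives
$2\alpha aM\le(\alpha a+\beta T+1)M$. Hence $\alpha a\le\beta T+1$, and every
loop terminates. By \eqref{eq:cont} again, the cost is at most
$2(\beta T+1)M\le4\beta TM$. The number of probes is at most $n$ times the cost.
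\end{proof}

\section{From Balanced Batches to Single Addresses}\label{sec:witness}

A simulator may decode a batch jointly, so its probes cannot in general be
attributed to individual requests. In this section we extract small recovery
sets for individual addresses nonetheless. The argument is purely combinatorial.

Put $r=w^3$ and $s=\lceil400\alpha\rceil$. Let $D\ge1$ be an integer, and assume
that
\begin{equation}\label{eq:params}
w^{1200s}\le K\qquad\text{and}\qquad(2es)^{sD}\le K^{1/20}.
\end{equation}
The second inequality gives $sD\le(\log K)/20$. In particular, $sD\le w$ and
$2s^2D\le n$.

There is a constant $\delta>0$ such that \eqref{eq:params} holds whenever
\begin{equation}\label{eq:delta}
\alpha D\log(2\alpha)\le\delta\log N .
\end{equation}
Indeed, \eqref{eq:delta} gives $sD\log(2es)=O(\delta\log N)$. Also,
$s\log w=O(\alpha\log\log N)$. This is $o(\log N)$ if $\alpha<\sqrt{\log N}$,
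and otherwise it is $O(\alpha\log\alpha)=O(\delta\log N)$.

A \emph{probe map} assigns a set $Z(Q)$ of cells to every set $Q$ of exactly $P$
addresses. It is \emph{balanced} if each $Z(Q)$ has at most $2\alpha M$ cells on
each machine. A set of cells \emph{covers} an address $x$ if it contains $Z(Q)$
for some $Q\ni x$. Let $W$ be a random set that contains each cell independently
with probability $1/r$. For sets of cells $S$ and $H$, we call $S$ a
\emph{witness for $x$ over $H$} if $|S|\le s$ and
\[
\Pr_W[\,H\cup S\cup W\text{ covers }x\,]\ge0.99 .
\]
A witness may be empty, and it remains a witness if $H$ is enlarged.

We use the spread lemma of Alweiss {\it et al.}~\cite{ALWZ}, in the form due to
Frankston {\it et al.}~\cite{FKNP}.

\begin{lemma}[\cite{ALWZ,FKNP}]\label{lem:spread}
There is an absolute constant $C_0$ with the following property. Let $Y$ be a
random subset of a finite set, always of size at most $\ell$, where $\ell\ge2$.
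Suppose that $\Pr[R\subseteq Y]\le\nu^{-|R|}$ for every set $R$. Sample each
element independently with a common probability of at least
$C_0(\log\ell)/\nu$. Then, with probability at least $1/2$, the sample contains
a set in the support of $Y$.
\end{lemma}

\subsection{Avoiding a Set of Machines}

We condition a random batch twice. The first conditioning removes a core of
frequently probed cells that is common to many addresses. The second removes a
core that is specific to one address. Knowing that one address is in the batch
reveals only $O(\log K)$ bits, and this forces the second core to be small. By
giving some machines a large weight, we also keep it off those machines.

\begin{lemma}\label{lem:avoid}
Assume \eqref{eq:params}, and let $Z$ be a balanced probe map. Let $B$ be a set
of at most $n/s$ machines, and let $A$ be a set of at least $P$ addresses. There
is a set $H$ of at most $2\alpha P$ cells such that at least $|A|K^{-1/20}/16$
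addresses of $A$ have a witness over $H$ with no cell on $B$.
\end{lemma}
\begin{proof}
Give each cell on $B$ weight $s+1$ and every other cell weight 1. Write $\|R\|$
for the total weight of a set $R$. By balance,
\[
\|Z(Q)\|\le2\alpha P+s\cdot(n/s)\cdot2\alpha M=4\alpha P .
\]
Let $\kappa=K^{1/(160\alpha)}$, and let $Q$ be a uniformly random $P$-element
subset of $A$.

\emph{The common core.} Choose $H$ maximal under inclusion subject to
$\Pr[H\subseteq Z(Q)]\ge\kappa^{-\|H\|}$. The empty set satisfies this
inequality, so $H$ exists. It lies in some $Z(Q)$, so $|H|\le2\alpha P$ and
$\|H\|\le4\alpha P$. Let $\mathcal E$ be the event $H\subseteq Z(Q)$. Then
$\Pr[\mathcal E]\ge K^{-P/40}$, and maximality gives
\begin{equation}\label{eq:spread}
\Pr[R\subseteq Z(Q)\mid\mathcal E]\le\kappa^{-\|R\|}
\qquad\text{for every $R$ disjoint from $H$.}
\end{equation}

Call $x\in A$ \emph{popular} if $\Pr[x\in Q\mid\mathcal E]\ge1/(4K)$, and let
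$\varphi$ be the fraction of $A$ that is popular. Given $\mathcal E$, the
expected number of unpopular members of $Q$ is at most $N/(4K)=P/4$. So with
conditional probability at least $1/2$, at least $P/2$ members of $Q$ are
popular. Unconditionally, this happens with probability at most
$2^P\varphi^{P/2}$. Hence $2^P\varphi^{P/2}\ge K^{-P/40}/2$, which gives
$\varphi\ge K^{-1/20}/16$. It remains to find a witness for each popular $x$.

\emph{The core of one address.} Among the sets disjoint from $H$, choose $S$
maximal under inclusion subject to
\[
\Pr[S\subseteq Z(Q)\mid\mathcal E,\ x\in Q]\ge\kappa^{-\|S\|/2}.
\]
By \eqref{eq:spread} and popularity, the left side is at most
$4K\kappa^{-\|S\|}$. Therefore
\[
\|S\|\le\frac{2\log(4K)}{\log\kappa}=320\alpha\,\frac{\log(4K)}{\log K}\le s .
\]
So $S$ has at most $s$ cells, and none of them is on $B$.

\emph{The remainder.} Condition on $\mathcal E$, on $x\in Q$, and on
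$S\subseteq Z(Q)$, and let $Y=Z(Q)\setminus(H\cup S)$. The maximality of $S$
gives $\Pr[R\subseteq Y]\le\kappa^{-\|R\|/2}\le\kappa^{-|R|/2}$ for every $R$.
We apply Lemma~\ref{lem:spread} with $\ell=2\alpha P\le2^w$ and
$\nu=\sqrt\kappa\ge K^{1/s}\ge w^{1200}$. A sample of rate $1/(7r)$ then contains
a set in the support of $Y$ with probability at least $1/2$. The set $W$ can be
coupled to contain seven independent such samples. Thus, with probability at
least $1-2^{-7}>0.99$, some $Q\ni x$ has $Z(Q)\subseteq H\cup S\cup W$.
\end{proof}

\subsection{Disjoint Witnesses}

If an address has a witness avoiding any given $sD$ machines, then it has $D$
disjoint witnesses. To obtain this for most addresses at once, we apply
Lemma~\ref{lem:avoid} to a small family of sets $B$.

\begin{lemma}\label{lem:disjoint}
Assume \eqref{eq:params}, and let $Z$ be a balanced probe map. There are a set
$H$ of at most $PK^{1/8}$ cells and a set $X$ of at least $0.99N$ addresses such
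that every $x\in X$ has pairwise disjoint witnesses $S_1(x),\ldots,S_D(x)$ over
$H$.
\end{lemma}
\begin{proof}
Partition the machines into $g=2s^2D\le n$ groups of at most $2n/g$ machines
each. Let $\mathcal B$ consist of all unions of $sD$ groups. Every$B\in\mathcal B$ has at most $n/s$ machines, and
$|\mathcal B|\le(2es)^{sD}\le K^{1/20}$.

For each $B\in\mathcal B$, start with $A=[N]$. While $|A|\ge P$, apply
Lemma~\ref{lem:avoid} and remove the addresses that receive witnesses. This takes
at most $17K^{1/20}\ln K$ applications. Let $H$ be the union of the sets obtained
in all applications, for all $B$. Then
\[
|H|\le K^{1/20}\cdot17K^{1/20}\ln K\cdot2\alpha P\le PK^{1/8}.
\]
Let $X$ contain the addresses that receive a witness for every $B$. It omits at
most $PK^{1/20}\le N/100$ addresses.

For $x\in X$, choose the witnesses one at a time. The sets
$S_1(x),\ldots,S_{j-1}(x)$ meet at most $sD$ groups, so they lie on some
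$B\in\mathcal B$. Let $S_j(x)$ be a witness that avoids this $B$.
\end{proof}

\section{Lower Bounds for Simulation and Multi-searching}\label{sec:lower}

Many disjoint witnesses do not by themselves make writes expensive. In a code,
each cell belongs to the witnesses of many addresses, and a buffered set of
writes can be encoded in bulk. We now show that a reader with few probes cannot
benefit from this at every time scale.

\subsection{Arbitrary Simulators}

Consider the last $u$ written addresses. Cells that occur in the witnesses of far
more than $N/u$ addresses are too few to describe these writes. Cells that occur
for far fewer than $N/u$ addresses are rarely shared by two of them. Only the
cells in between can save work, and a witness contains such cells for at most $s$
well-separated values of $u$. The following experiment makes this precise.

Fix a simulator with overheads $(\alpha,\beta)$, put $D=\lceil1300\beta\rceil$,
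and assume \eqref{eq:params}. For a calm state $\sigma$, let $Z(Q)$ be the set of
cells probed when the read batch $Q$ is served from $\sigma$. This probe map is
balanced. For every calm $\sigma$, we fix one choice of the sets $H$, $X$, and
$S_j(x)$ given by Lemma~\ref{lem:disjoint}. The \emph{degree} of a cell is the
number of $x\in X$ for which it lies in one of $S_1(x),\ldots,S_D(x)$. The
degrees sum to at most $NsD$.

Let $T_0=\lfloor K/200\rfloor$, and let $\tau_i=\lceil K^{1/4}\rceil r^{2i}$ for
$1\le i\le100s$. Since $r^{200s}=w^{600s}\le K^{1/2}$, we have $\tau_i\le T_0$.
Make the following independent random choices.
\begin{enumerate}
\item Run $2T_0$ stages from $\sigma_0$. For each stage, draw $P$ addresses
uniformly and independently. The write batch sets each drawn address to the
complement of its value in $\sigma_0$. In total, at most $N/100$ addresses are
written.
\item Choose $T$ uniformly from $\{T_0+1,\ldots,2T_0\}$.
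\item Choose $i$ uniformly from $\{1,\ldots,100s\}$, and put $u=\tau_iP$.
\item Choose the sample $W$.
\end{enumerate}
The \emph{window} consists of stages $T-\tau_i+1,\ldots,T$. Let $C$ be the set
of cells probed in the window, and let $\sigma$ be the calm state at its end. In
$\sigma$, call a cell \emph{heavy} if its degree is at least $rN/u$, \emph{light}
if its degree is at most $N/(ru)$, and \emph{intermediate} otherwise. There are
at most $sDu/r$ heavy cells.

A pair $(x,j)\in X\times[D]$ is \emph{spoiled} if $S_j(x)$ contains an
intermediate cell, or if $H\cup S_j(x)\cup W$ does not cover $x$. We call an
outcome \emph{regular} if
\begin{equation}\label{eq:regular}
|C|\le80\beta u,\qquad|C\cap W|\le80\beta u/r,\qquad
\text{and at most $ND/10$ pairs are spoiled.}
\end{equation}

\begin{lemma}\label{lem:regular}
The outcome is regular with probability at least $1/2$.
\end{lemma}
\begin{proof}
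Fix $i$ and all drawn addresses. By Lemma~\ref{lem:stages}, the stages make at
most $8\beta T_0P$ probes. Each stage is in the window with probability at most
$\tau_i/T_0$. Hence $\Ex|C|\le8\beta u$, and $\Ex|C\cap W|\le8\beta u/r$ because
$W$ is independent of $C$. By Markov's inequality, each of the first two
conditions fails with probability at most $1/10$.

Now fix $T$ and all drawn addresses instead. This fixes $\sigma$, its witnesses,
and the degrees. Consecutive values of $u$ differ by a factor of $r^2$, so a cell
is intermediate for at most one $i$. Over the choice of $i$ and $W$, a pair is
therefore spoiled with probability at most $s/(100s)+0.01=0.02$. The third
condition fails with probability at most $1/5$.
\end{proof}

Regularity does not depend on the stages after $T$. By averaging, we can fix $T$,
$i$, $W$, and all stages before the window so that at least half of the sequences
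$y\in[N]^u$ of addresses drawn in the window are regular. The state $\sigma^-$ at
the start of the window is now fixed.

The \emph{summary} of a regular $y$ is the set of all cells that lie in $H$, are
heavy, or lie in $C\cap W$, together with their contents in $\sigma$. The number
of these cells is at most
\[
PK^{1/8}+sDu/r+80\beta u/r\le3u/w^2,
\]
because $u\ge PK^{1/4}$, $r=w^3$, and $80\beta\le sD\le w$. A cell and its
contents can be specified in $3w$ bits. The number of possible summaries is thus
at most
\begin{equation}\label{eq:count}
(2^{3w}+1)^{3u/w^2}\le2^{12u/w}.
\end{equation}
Consequently, there is a set $\mathcal Y$ of regular sequences with a common
summary and with
\begin{equation}\label{eq:dense}
|\mathcal Y|/N^u\ge2^{-1-12u/w}>e^{-u/32}.
\end{equation}

Fix one $y\in\mathcal Y$. From now on, $\sigma$, $C$, $H$, $X$, the witnesses,
and the degrees all refer to this $y$. Call a pair $(x,j)\in[N]\times[D]$
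\emph{usable} if
\begin{itemize}
\item $x\in X$,
\item $x$ is not written in the first $T$ stages of the run on $y$,
\item $(x,j)$ is not spoiled, and
\item no light cell of $S_j(x)$ lies in $C$.
\end{itemize}
Call $x$ \emph{rich} if at least $D/2$ of the pairs $(x,j)$ are usable.

\begin{lemma}\label{lem:rich}
At least $N/2$ addresses are rich.
\end{lemma}
\begin{proof}
The first three conditions exclude at most $(0.01+0.01+0.1)ND$ pairs. The
witnesses of one address are disjoint, so a light cell lies in $S_j(x)$ for at
most $N/(ru)$ pairs. The fourth condition therefore excludes at most
$80\beta N/r\le0.01ND$ pairs. So fewer than $ND/4$ pairs are unusable, and each
address that is not rich accounts for more than $D/2$ of them.
\end{proof}

\begin{lemma}\label{lem:hit}
Suppose that $y'\in\mathcal Y$ contains the address $x$ and that $(x,j)$ is
usable. Then the run on $y'$ probes a light cell of $S_j(x)$ during the window.
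\end{lemma}
\begin{proof}
Suppose not, and let $\sigma'$ be the state at the end of the window in that run.
We claim that $\sigma$ and $\sigma'$ agree on $H\cup S_j(x)\cup W$.

They agree on all cells of the common summary, which include $H$ and the heavy
cells. A cell of $W$ outside the summary is probed in neither window. The same is
true of each light cell of $S_j(x)$. These cells therefore have their contents
from $\sigma^-$ in both states. Since $S_j(x)$ has no intermediate cell, the
claim follows.

As $(x,j)$ is not spoiled, $H\cup S_j(x)\cup W$ contains $Z(Q)$ for some
$Q\ni x$. The read batch $Q$ thus makes the same probes and returns the same
answers from $\sigma$ and from $\sigma'$. But $x$ still has its value from
$\sigma_0$ in the first run and has the complementary value in the second. This
contradicts the correctness of the simulator.
\end{proof}

It remains to find a sequence in $\mathcal Y$ for which many of these forced
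probes go to distinct cells.

\begin{theorem}\label{thm:main}
Under \eqref{eq:standing}, every deterministic on-line simulator with overheads
$(\alpha,\beta)$ satisfies $\alpha\beta\log(2\alpha)=\Omega(\log N)$. In
particular, $\max\{\alpha,\beta\}=\Omega(\sqrt{\log N/\log\log N})$.
\end{theorem}
\begin{proof}
Suppose that $\alpha\beta\log(2\alpha)\le(\delta/1301)\log N$. Then
\eqref{eq:delta} holds for $D=\lceil1300\beta\rceil$, so the construction above
applies.

Let $\Lambda(x)$ be the set of light cells in $S_1(x)\cup\cdots\cup S_D(x)$, and
let $\Lambda(x)=\emptyset$ for $x\notin X$. In a sequence
$(x_1,\ldots,x_u)\in[N]^u$, call position $k$ \emph{fresh} if $x_k$ is rich and
$\Lambda(x_k)$ is disjoint from $\Lambda(x_1),\ldots,\Lambda(x_{k-1})$.

Draw such a sequence uniformly, and condition on $x_1,\ldots,x_{k-1}$. Their sets
$\Lambda$ contain at most $usD$ cells in total, each of degree at most $N/(ru)$.
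So at most $NsD/r\le N/4$ choices of $x_k$ violate disjointness. By
Lemma~\ref{lem:rich}, position $k$ is fresh with conditional probability at least
$1/4$. The number of fresh positions thus dominates a binomial variable with
parameters $u$ and $1/4$. By Hoeffding's inequality, it is below $u/8$ with
probability at most $e^{-u/32}$.

By \eqref{eq:dense}, some $y'\in\mathcal Y$ has at least $u/8$ fresh positions.
For each fresh position $k$, Lemma~\ref{lem:hit} shows that the window of $y'$
probes at least $D/2$ distinct cells of $\Lambda(x_k)$. These sets are pairwise
disjoint. The window therefore probes at least $uD/16>80\beta u$ cells, which
contradicts the regularity of $y'$.
\end{proof}

\paragraph{Applications.}
By Lemma~\ref{lem:cluster}, under \eqref{eq:standing} every deterministic on-line
PRAM simulation on a BSP or MapReduce cluster has executions, of arbitrarily
large length $T$, whose total internal running time is
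\[
\Omega\!\left(T\cdot\frac Pn\cdot\sqrt{\frac{\log N}{\log\log N}}\right).
\]
The batches contain distinct addresses, so this holds already for the EREW PRAM.
It holds for every amount of slack allowed by \eqref{eq:standing}, including
$M=N^{\Omega(1)}$.

The trade-off also applies to deterministic multi-searching in a changing set of
keys from $[N]$. A structure that supports batches of insertions and deletions,
and batches of membership queries, implements a memory of $N$ bits.

\subsection{Non-Adaptive Reads}

A simulator has \emph{non-adaptive reads} if the set of cells probed by a read
batch depends only on the batch and on the number of earlier batches. Writes
remain unrestricted. In this case the witnesses are known before the writes take
place. We can therefore write to addresses whose witnesses lie on a few machines,
and these machines cannot absorb the new information quickly enough.

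\begin{theorem}\label{thm:nonadaptive}
Assume \eqref{eq:standing} and $n\ge w^4$. Every deterministic on-line simulator
with non-adaptive reads has overhead $\Omega(\log N/\log\log N)$.
\end{theorem}
\begin{proof}
Suppose that the simulator has overheads $(\alpha,\alpha)$, where
$\alpha\log(2\alpha)\le\delta\log N$. Then \eqref{eq:params} holds with $D=1$.
Put $\tau=\lceil K^{1/4}\rceil$ and $u=\tau P$. Let $Z_k$ be the probe map for a
read served as the $k$-th batch after $\sigma_0$.

Some $Z_k$ with $\tau<k\le3\tau$ is balanced. Otherwise there is a sequence of
$3\tau$ reads that costs more than $4\alpha\tau M$, contrary to \eqref{eq:cont}.
Apply Lemma~\ref{lem:disjoint} to this $Z_k$.

Partition the machines into $w^4$ groups of at most $2n/w^4$ machines each. Every
witness lies on the union of some $s$ groups, and there are at most
$w^{4s}\le K^{1/4}$ such unions. Since $0.99N/K^{1/4}\ge u$, there are one union
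$B$ and a set $A\subseteq X$ of $u$ addresses whose witnesses all lie on $B$.

Starting from $\sigma_0$, write a uniformly random string of $u$ bits to $A$ in
$\tau$ batches. Then serve $k-1-\tau$ fixed read batches. Let $C$ be the set of
cells probed. By \eqref{eq:cont}, each machine is probed at most $4\alpha\tau M$
times. Thus $|C|\le4\alpha u$, and at most $8\alpha su/w^4\le u/w^2$ cells of $C$
lie on $B$. Also, $|H|\le u/w^2$.

Choose $W$ independently of the string. By Markov's inequality,
$|C\cap W|>u/w^2$ with probability at most $4\alpha/w\le0.01$. With probability
at least $0.98$, the set $H\cup S_1(x)\cup W$ covers $x$ for at least half of the
addresses $x\in A$. We can therefore fix $W$ so that at least $u/2$ addresses of
$A$ are covered in this way, and so that $|C\cap W|\le u/w^2$ for at least
$2^{u-1}$ strings.

For each of these strings, list the cells of $C$ that lie in $H$, in $W$, or on
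$B$, with their final contents. Each list has at most $3u/w^2$ entries, so by
\eqref{eq:count} there are at most $2^{12u/w}$ lists. Two strings with the same
list lead to states that agree on $H$, on $W$, and on all cells of $B$. They must
then agree at every covered address. Hence $2^{u-1}\le2^{12u/w}\cdot2^{u/2}$,
which is false for large $N$.
\end{proof}

\section{Simulating with Constant Read Overhead}\label{sec:upper}

In this section we show that Theorem~\ref{thm:main} is tight for constant
$\alpha$. Assume that $P\ge n^2$, so that $n\le M$. Values may have $O(\log N)$
bits. We place copies at random, as in~\cite{UW}. Instead of using majorities, we
let a small set of machines fall behind and avoid them when reading.

Put $d=\lceil\log N\rceil+2$, and place each address on $d$ independently chosen
random machines. For a set $F$ of machines, let $E(F)$ be the set of addresses
placed only on $F$. The probability that $|E(F)|\ge n$ for some $F$ with
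$|F|\le n/2$ is at most $2^nN^n2^{-dn}<1$. Fix a placement in which $|E(F)|<n$
for every such $F$.

Each machine has a table of copies and a FIFO queue of pending (address, value)
records. Each queue is a circular buffer striped across all $n$ machines, so
accessing $\ell$ consecutive records costs $O(\lceil\ell/n\rceil)$. A machine is
\emph{stale} if its queue is non-empty. We maintain that the set $F$ of stale
machines has size at most $n/4$, and that applying a machine's queue would bring
its table up to date. A header of $O(n)$ cells holds the endpoints of the queues
and the current values of the addresses in $E(F)$. Every batch begins by reading
the header.

To serve a read batch, take the values for $E(F)$ from the header and assign the
other addresses to machines one at a time. Call a machine \emph{full} once it has
been assigned at least $4M$ addresses. If possible, use a copy on a machine that
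is neither stale nor full. Otherwise use any copy on a machine that is not stale.

To serve a write batch, proceed as follows.
\begin{enumerate}
\item Rewrite each queue of length at least $2N$, keeping only the last record
for each address.
\item Calculate the stale set $F'$ that steps 3 and 4 will produce. Read the
values for $E(F')$ with the read procedure, update them according to the batch,
and keep them for the new header.
\item Append each write to the queue of every machine that holds its address.
\item Let $h$ be the $\lceil n/4\rceil$-th largest queue length. Remove the
oldest $h$ records of each queue, or all its records if it has fewer, and apply
them in order to that machine's table. Write the new header.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:standing} and $P\ge n^2$. In the model of
Section~\ref{sec:model}, there is a deterministic simulator with worst-case read
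overhead $O(1)$ and amortized write overhead $O(\log N)$.
\end{theorem}
\begin{proof}
Step 4 leaves fewer than $n/4$ queues non-empty, and step 2 supplies the header
values, so the invariants hold and reads are correct. Queues have length at most
$3N$, so each machine uses $O(N)$ cells.

In a read batch, the final set $G$ of full machines has size at most $n/4$. An
address assigned to a machine that is already full belongs to $E(F\cup G)$, and
there are fewer than $n$ such addresses. The cost is $O(M+n)=O(M)$.

In a write batch, step 2 costs $O(M)$. Step 3 appends at most $dP$ records and
costs $O(dM+n)$. Rewriting a queue of length $\ell\ge2N$ costs $O(\ell/n)$ and
removes at least $\ell/2$ records. Step 4 costs $O(h+n)$ and removes at least
$hn/4$ records. Charging $O(1/n)$ to each appended record therefore gives an
amortized cost of $O(dM)$.
\end{proof}

\begin{thebibliography}{99}\small

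\bibitem{AHMP} H.~Alt, T.~Hagerup, K.~Mehlhorn, and F.~P. Preparata.
Deterministic simulation of idealized parallel computers on more realistic ones.
{\em SIAM J. Comput.}, 16(5):808--835, 1987.

\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang.
Improved bounds for the sunflower lemma.
{\em Ann. of Math.}, 194(3):795--815, 2021.

\bibitem{CMS} A.~Czumaj, F.~Meyer auf der Heide, and V.~Stemann.
Shared memory simulations with triple-logarithmic delay.
In {\em Proc. ESA}, pages 46--59, 1995.

\bibitem{DG} J.~Dean and S.~Ghemawat.
MapReduce: simplified data processing on large clusters.
{\em Commun. ACM}, 51(1):107--113, 2008.

\bibitem{DS} D.~J. DeWitt and M.~Stonebraker.
MapReduce: A major step backwards. {\em Database Column}, 2008.

\bibitem{FKNP} K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park.
Thresholds versus fractional expectation-thresholds.
{\em Ann. of Math.}, 194(2):475--495, 2021.

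\bibitem{FS} M.~L. Fredman and M.~E. Saks.
The cell probe complexity of dynamic data structures. In {\em Proc. STOC}, 1989.

\bibitem{GGS} G.~Goldberg, T.~Gur, and S.~Saraogi.
Nearly tight lower bounds for relaxed locally decodable codes via robust daisies.
Preprint, 2025.

\bibitem{GSZ} M.~T. Goodrich, N.~Sitchinava, and Q.~Zhang.
Sorting, searching, and simulation in the MapReduce framework.
arXiv:1101.1902, 2011.

\bibitem{GL} T.~Gur and O.~Lachish.
On the power of relaxed local decoding algorithms.
{\em SIAM J. Comput.}, 50(2), 2021.

\bibitem{HB} K.~T. Herley and G.~Bilardi.
Deterministic simulations of PRAMs on bounded degree networks.
{\em SIAM J. Comput.}, 23(2):276--292, 1994.

\bibitem{IP} J.~Iacono and M.~P\u{a}tra\c{s}cu.
Using hashing to solve the dictionary problem (in external memory).
In {\em Proc. SODA}, 2012.

\bibitem{IKOS} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai.
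Batch codes and their applications. In {\em Proc. STOC}, 2004.

\bibitem{KU} A.~R. Karlin and E.~Upfal.
Parallel hashing: an efficient implementation of shared memory.
{\em J. ACM}, 35(4):876--892, 1988.

\bibitem{KT} J.~Katz and L.~Trevisan.
On the efficiency of local decoding procedures for error-correcting codes.
In {\em Proc. STOC}, 2000.

\bibitem{LN} K.~G. Larsen and J.~B. Nielsen.
Yes, there is an oblivious RAM lower bound! In {\em Proc. CRYPTO}, 2018.

\bibitem{LLL} B.~Li, Z.~Li, and S.~Liu.
Undirected multiple-unicast network coding and faster external-memory integer
sorting. arXiv:2610.20079, 2026.

\bibitem{MV} K.~Mehlhorn and U.~Vishkin.
Randomized and deterministic simulations of PRAMs by parallel machines with
restricted granularity of parallel memories.
{\em Acta Inform.}, 21:339--374, 1984.

\bibitem{PTW} R.~Panigrahy, K.~Talwar, and U.~Wieder.
Lower bounds on near neighbor search via metric expansion.
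In {\em Proc. FOCS}, 2010.

\bibitem{PP} A.~Pietracaprina and G.~Pucci.
The complexity of deterministic PRAM simulation on distributed memory machines.
{\em Theory Comput. Syst.}, 30(3), 1997.

\bibitem{UW} E.~Upfal and A.~Wigderson.
How to share memory in a distributed system.
{\em J. ACM}, 34(1):116--127, 1987.

\bibitem{Val} L.~G. Valiant.
A bridging model for parallel computation.
{\em Commun. ACM}, 33(8):103--111, 1990.

\bibitem{VZ} E.~Verbin and Q.~Zhang.
The limits of buffering: a tight lower bound for dynamic membership in the
external memory model. {\em SIAM J. Comput.}, 42(1), 2013.

\bibitem{Yao} A.~C. Yao.
Should tables be sorted? {\em J. ACM}, 28(3):615--628, 1981.

\end{thebibliography}

\appendix

\section{Coding a Read-Only Memory}\label{sec:static}

Here we show that a static argument, which compares storage with read cost,
cannot prove Theorem~\ref{thm:main}. The construction places short Reed--Muller
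codewords on random machines. Both ingredients appear in the batch codes
of~\cite{IKOS}.

Let $k=\lceil\sqrt{\log\log N}\rceil+1$, and let $q$ be the smallest power of two
with $q^{k-1}\ge\log N+3$. Then $\lambda=k^k+q^2$ is $(\log N)^{o(1)}$, and
$q^k\le\log^2N$. We regard a word, after padding, as a vector over $\mathbb F_q$.
It occupies at most two cells.

The polynomials over $\mathbb F_q$ in $k$ variables of total degree at most $q-2$
form a space of dimension $J=\binom{q-2+k}{k}\ge(q/k)^k$. Choose $J$ points of
$\mathbb F_q^k$ at which their values can be prescribed freely. Split the memory
into blocks of $J$ words. For each block, interpolate its words at these points,
coordinate by coordinate, and store all $q^k$ evaluations, which we call
\emph{symbols}. At least $q^{k-1}$ lines pass through each point, and they are
disjoint apart from that point. The symbol at the point can be recovered from the
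other $q-1$ symbols on any one of them.

\begin{theorem}
Assume \eqref{eq:standing} and $P\ge n^2\log^2N$. A read-only array of $N$ words
can be stored in $O(\lambda N/n)$ cells per machine so that any $P$ of its
entries can be read deterministically with $O(\lambda M)$ probes per machine,
where $\lambda=(\log N)^{o(1)}$.
\end{theorem}
\begin{proof}
There are at most $2k^kN$ symbols. Place each on an independently chosen random
machine. By a Chernoff bound, with probability at least $1/2$ every machine
receives $O(\lambda N/n)$ symbols.

Say that a set $F$ of at most $n/(6q)$ machines \emph{obstructs} a block if it
holds at least $h=q^{k-1}$ of the block's symbols. For a given $F$ and block,
this has probability at most
\[
\binom{q^k}{h}(6q)^{-h}\le2^{-h}\le\frac1{8N}.
\]
The probability that some $F$ obstructs $n$ blocks is at most
$2^nN^n(8N)^{-n}\le1/4$. Fix a placement in which storage is balanced and this
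does not happen.

Process the requests one at a time. Call a machine full once it has been assigned
at least $6q^2M$ symbols. For each request, choose a line whose other $q-1$
symbols avoid the full machines, and postpone the request if there is no such
line. Every machine is assigned at most $6q^2M+q$ symbols. At most $qP$ symbols
are assigned in total, so the final set $F$ of full machines has size at most
$n/(6q)$. Each postponed request lies in a block obstructed by $F$. There are
therefore at most $nq^k\le M$ such requests, and we read their symbols directly.
\end{proof}

\end{document}
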